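# Counting the signs of adversarially trained linear classifiers on Gaussian data

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial training with a very large perturbation budget can make the training data look mislabeled. Hayes (2020) found that a linear classifier on Gaussian data still learns: for every budget, each of its weights is more often positive than negative. In this work, we prove this by adding up the gradient updates. The argument replaces the analysis of individual oscillations with one identity, and gives the exact proportion of positive iterates, $\frac12(1+\min\{1,\mu_j/\epsilon\})$, where $\mu_j$ is the class mean and $\epsilon$ is the budget. We also correct the step from positive weights to small test error, which as originally stated is valid only in one dimension.

## 1 Introduction & background

Given a hypothesis $f_\theta$, a loss $\ell$ and a budget $\epsilon>0$, *adversarial training* (Madry et al., 2018) seeks parameters that minimize

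$$
\mathbb E_{(x,y)}\ \max_{\|\delta\|_\infty\le\epsilon}\ \ell(f_\theta(x+\delta),y). \tag{1}
$$

Much of its theory has been developed in the following setting.

**Data model.** The label $y$ is uniform on $\{\pm1\}$, and $x\mid y\sim\mathcal N(y\mu,\sigma^2I)$. Here $\sigma>0$, and $\mu\in\mathbb R^d$ has positive entries.

**Hypothesis model.** The prediction is the sign of $f_\theta(x)=\langle\theta,x\rangle$, and the loss is linear: $\ell(f_\theta(x),y)=-y\langle\theta,x\rangle$.

Schmidt et al. (2018) used Gaussian data to separate the sample complexities of robust and standard learning. With the linear loss, Chen et al. (2020) and Min et al. (2020) showed that additional data need not help a robust model.

Hayes (2020) studied gradient descent on (1) from a Gaussian initialization. The main result of that paper is that, for every $\epsilon>0$, each weight is more likely to be positive than negative when training stops at a random late step. For $\epsilon>\mu_j$ the argument rests on three statements:

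- Negative iterates recur forever (Proposition 2 there).
- After an initial phase, each negative iterate is followed by a positive one (Proposition 3).
- Two consecutive positive iterates occur after that phase (Proposition 4).

The first is proved by following a descending run through several cases. The third is proved by contradiction, using a comparison sequence, an auxiliary parameter and a choice of index by parity.

**Contributions.** We prove the main result, together with all three statements, as Theorem 1. The proof computes the proportion of positive iterates directly. That proportion is below $1$, which gives the first statement, and above $\frac12$, which gives the third. The second takes one line and is no longer needed for the main result. The conclusion is also stronger, since the original argument gives neither the proportion nor a rate of convergence.

Corollary 1 draws the consequences for the Bayes error rate. The appendices contain two additions that Theorem 1 does not use. Appendix A proves that most iterates have vanishing error as $d\to\infty$, repairing a gap described in Section 3. Appendix B treats sampled gradients.

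## 2 Further background

Summing a bounded recursion to find the average of its increments is a classical device, and we claim no novelty for it. After rescaling, the training update is a first-order $\Sigma\Delta$ modulator with constant input $\mu_j/\epsilon$. For such modulators, the summation and the circle rotation used in Appendix A are standard; see Gray (1987) and Thao and Güntürk (2003, equations (2.3) and (6.1)).

The same summation explains moment matching in herding (Welling, 2009; Gelfand et al., 2010). It also appears as "global oscillation compensation" for subgradient methods (Bolte et al., 2020).

Our contribution is to recognize that this device proves Hayes's theorem. We know of no earlier proof of that theorem other than the original, and we invoke no result from these works.

## 3 A linear classifier is Bayes optimal if $\theta$ points along $\mu$

We first recall a standard calculation. Let $\operatorname{err}(\theta)$ be the error on unperturbed test data, and let $\Phi$ be the standard normal distribution function.

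**Proposition 1.** *For $\theta\ne0$,*

$$
\operatorname{err}(\theta)=\Phi\left(-\frac{\langle\theta,\mu\rangle}{\sigma\|\theta\|_2}\right). \tag{2}
$$

*This equals the Bayes error rate if and only if $\theta$ is a positive multiple of $\mu$.*

*Proof.* The margin $y\langle\theta,x\rangle$ has law $\mathcal N(\langle\theta,\mu\rangle,\sigma^2\|\theta\|_2^2)$, which gives (2). The log-likelihood ratio of the two classes is $2\langle\mu,x\rangle/\sigma^2$, so $\theta=\mu$ is a Bayes classifier. The equality case of Cauchy–Schwarz finishes the proof. ∎

For $d=1$, the condition is simply $\theta>0$. Proposition 1 of Hayes (2020) asserts that positive weights suffice in every dimension. This is false, even as $d\to\infty$. If $\sigma=\mu_j=1$ and $\theta_j=2^{-j}$, then (2) exceeds $\Phi(-2)$ for every $d$, while the Bayes error rate is $\Phi(-\sqrt d)$. Corollary 1(b) and Appendix A give valid statements for $d>1$.

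## 4 Most iterates are positive under adversarial training with any $\epsilon>0$

The worst perturbation adds $\epsilon\|\theta\|_1$ to the linear loss, so (1) equals $-\langle\theta,\mu\rangle+\epsilon\|\theta\|_1$. Gradient descent with learning rate $\eta>0$ is therefore

$$
\theta_j^{k+1}=\theta_j^k+\eta\big(\mu_j-\epsilon\operatorname{sign}(\theta_j^k)\big),
\qquad \theta^1\sim\mathcal N(0,\sigma^2I), \tag{3}
$$

with $\operatorname{sign}(0)=0$. These are the recursion and initialization analyzed by Hayes. An example shows the idea.

**Example 1.** Take $\eta=\mu_j=1$ and $\epsilon=3$. A positive weight falls by $2$ and a negative weight rises by $4$. To stay bounded, the weight must fall twice as often as it rises. It is therefore positive two thirds of the time.

**Theorem 1.** *Fix $\eta,\epsilon>0$ and a coordinate $j$. Let $p_N$ be the proportion of positive terms among $\theta_j^1,\dots,\theta_j^N$. Almost surely,*

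$$
\lim_{N\to\infty}p_N=\frac12\left(1+\min\left\{1,\frac{\mu_j}{\epsilon}\right\}\right)>\frac12. \tag{4}
$$

*If $\epsilon<\mu_j$, then $\theta_j^k\to\infty$. If $\epsilon>\mu_j$, then almost surely:*

*(i) infinitely many iterates are negative;*

*(ii) after the first positive iterate, every negative iterate is followed by a positive one;*

*(iii) infinitely many pairs of consecutive iterates are both positive.*

*Proof.* Drop the index $j$. An iterate can vanish only if $\theta^1$ lies in the countable set $\eta\mu\mathbb Z+\eta\epsilon\mathbb Z$, so almost surely none does.

If $\epsilon<\mu$, each step adds at least $\eta(\mu-\epsilon)>0$. Hence $\theta^k\to\infty$ and $p_N\to1$.

Let $\epsilon\ge\mu$. No step points away from zero, and each has length at most $2\eta\epsilon$. By induction, $|\theta^k|\le B:=\max\{|\theta^1|,2\eta\epsilon\}$ for all $k$. The first $N$ signs have average $2p_N-1$, so summing (3) gives

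$$
\mu-\epsilon(2p_N-1)=\frac{\theta^{N+1}-\theta^1}{\eta N}\longrightarrow0. \tag{5}
$$

This proves (4).

For $\epsilon>\mu$, the limit in (4) is below $1$, giving (i), and above $\frac12$, giving (iii). Finally, if $\theta^k>0>\theta^{k+1}$, then $\theta^{k+2}=\theta^k+2\eta\mu>0$. So any run of negative iterates that follows a positive one has length one, which is (ii). ∎

Parts (i)–(iii) contain Propositions 2–4 of Hayes (2020), and the two-step cancellation used for (ii) is taken from that paper. For $\epsilon\ge\mu_j$, identity (5) also shows that $p_N$ is within $B/(\eta\epsilon N)$ of its limit. In particular, positive iterates are in the majority as soon as $N>2B/(\eta\mu_j)$.

The words "almost surely" cannot be removed. Take $\eta=\mu_j=1$. For $\epsilon=2$, the cycle $0\to1\to0$ violates (i). For $\epsilon=4$, the cycle $0\to1\to-2\to3\to0$ violates (iii).

We now return to the test error.

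**Corollary 1.**

*(a) Let $d=1$, and stop at an independent step $K$, uniform on $\{1,\dots,N\}$. For every $\epsilon>0$, the probability that $\theta^K$ attains the Bayes error rate tends to the limit in (4).*

*(b) Let $d$ be arbitrary, and put $w^N=\frac1N\sum_{k=1}^N\operatorname{sign}(\theta^k)$, with signs taken coordinatewise. Suppose that $\epsilon\ge\max_j\mu_j$, or that all $\mu_j$ are equal and $\epsilon>0$ is arbitrary. Then $\operatorname{err}(w^N)$ tends almost surely to the Bayes error rate.*

*Proof.* In (a), the probability is $\mathbb E\,p_N$ by Proposition 1, and bounded convergence applies. In (b), Theorem 1 gives $w_j^N\to\min\{1,\mu_j/\epsilon\}$. Under either assumption the limit vector is a positive multiple of $\mu$, and (2) is continuous there. ∎

For $d\ge2$, one cannot ask for an iterate itself to be exactly Bayes optimal. The difference $\theta^k-\theta^1$ lies in a fixed countable set, so $\theta^k$ lies on the line $\mathbb R\mu$ with probability zero. The asymptotic claim in Hayes (2020), that the trained classifier has vanishing error as $d\to\infty$ with equal means, does hold at a majority of steps (Appendix A).

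## 5 Comparison with experiments

We ran no new experiments. For $d=1$, $\mu=1$ and budgets up to $20$, Hayes reports that positive iterates outnumber negative ones, by a margin that shrinks as $\epsilon$ grows. Formula (4) accounts for both observations under the linear loss. For $\epsilon\ge1$, the limiting share of positive iterates is $\frac12+\frac1{2\epsilon}$, which is $52.5\%$ at $\epsilon=20$. That experiment draws a fresh sample at each step, and Appendix B shows that this leaves the limit unchanged.

## 6 Conclusion

When the budget exceeds the class mean, a weight stays bounded, so its updates cancel on average. This forces its average sign to be $\mu_j/\epsilon$. A stronger adversary shrinks the bias towards the correct sign, but no finite budget removes it.

## References

J. Bolte, E. Pauwels and R. Ríos-Zertuche. Long term dynamics of the subgradient method for Lipschitz path differentiable functions. arXiv:2006.00098, 2020.

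L. Chen, Y. Min, M. Zhang and A. Karbasi. More data can expand the generalization gap between adversarially robust and standard models. *ICML*, 2020.

A. Gelfand, Y. Chen, L. van der Maaten and M. Welling. On herding and the perceptron cycling theorem. *NIPS*, 2010.

R. M. Gray. Oversampled sigma-delta modulation. *IEEE Transactions on Communications*, 35(5), 1987.

J. Hayes. Unique properties of adversarially trained linear classifiers on Gaussian data. arXiv:2006.03873, 2020.

A. Madry, A. Makelov, L. Schmidt, D. Tsipras and A. Vladu. Towards deep learning models resistant to adversarial attacks. *ICLR*, 2018.

Y. Min, L. Chen and A. Karbasi. The curious case of adversarially robust models: More data can help, double descend, or hurt generalization. arXiv preprint, 2020.

L. Schmidt, S. Santurkar, D. Tsipras, K. Talwar and A. Madry. Adversarially robust generalization requires more data. *NeurIPS*, 2018.

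N. T. Thao and C. S. Güntürk. Ergodic dynamics in $\Sigma\Delta$ quantization: Tiling invariant sets and spectral analysis of error. arXiv:math/0308223, 2003.

M. Welling. Herding dynamical weights to learn. *ICML*, 2009.

H. Weyl. Über die Gleichverteilung von Zahlen mod. Eins. *Mathematische Annalen*, 77, 1916.

## A Most iterates have vanishing error in high dimension

As in the high-dimensional discussion of Hayes (2020), let $\mu=(m,\dots,m)$. Section 3 shows that the signs of the weights do not control the error, so we use their means. The *lower density* of $G\subseteq\mathbb N$ is $\liminf_N|G\cap\{1,\dots,N\}|/N$.

**Proposition 2.** *For any $m,\sigma,\eta,\epsilon>0$, there are a constant $C$ and a set $G$ of lower density greater than $\frac12$, both independent of $d$, such that*

$$
\mathbb E\operatorname{err}(\theta^k)\le C/d\qquad\text{for all }k\in G\text{ and all }d.
$$

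*Proof.* The coordinates of $\theta^k$ are i.i.d., with a law that does not depend on $d$. Let $a_k$ and $b_k$ be their first and second moments. On an independent test point, the margin $\sum_j\theta_j^k\,yx_j$ is a sum of $d$ i.i.d. terms with mean $a_km$ and second moment $b_k(m^2+\sigma^2)$. If $a_k>0$, Chebyshev's inequality gives

$$
\mathbb E\operatorname{err}(\theta^k)\le\frac{b_k}{a_k^2}\cdot\frac{m^2+\sigma^2}{m^2d}.
$$

It suffices to find $G$ on which $a_k>0$ and $b_k/a_k^2$ is bounded. From now on, $\theta^k$ denotes one coordinate.

If $\epsilon<m$, then $a_k\ge\eta(m-\epsilon)(k-1)$ and $b_k=O(k^2)$, so take $G=\{k\ge2\}$. If $\epsilon\ge m$, the bound $|\theta^k|\le B$ gives $b_k\le\sigma^2+4\eta^2\epsilon^2$, and we need only a positive lower bound on $a_k$. For $\epsilon=m$, the iterates are nondecreasing, so $a_k\ge a_2=\eta m$ for all $k\ge2$.

Now let $\epsilon>m$, and put $L=\eta\epsilon$ and $\alpha=\eta m+L$. Almost surely no iterate is zero and, by Theorem 1, the sign changes. The first change lands in $J=(\eta m-L,\eta m+L)$. The iterates then stay in $J$, since (3) maps its positive part onto $(\eta m-L,2\eta m)$ and its negative part onto $(2\eta m,\eta m+L)$.

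Both possible steps equal $\alpha$ modulo $2L$. Thus, almost surely, for all large $k$,

$$
\theta^k=\eta m+r\big(\theta^1+L+(k-2)\alpha\big),
$$

where $r$ is the odd $2L$-periodic function with $r(t)=t$ on $(-L,L)$. Since $B$ is integrable, dominated convergence gives

$$
a_k=\eta m+g\big((k-2)\alpha\big)+o(1),\qquad g(t):=\mathbb E\,r(\theta^1+L+t).
$$

The function $g$ is continuous, being a Gaussian smoothing of a bounded function. It is odd because $r$ is odd, $\theta^1$ is symmetric, and $L\equiv-L$ modulo $2L$. Hence $A=\{t:g(t)>-\eta m/2\}$ is an open subset of the circle $\mathbb R/2L\mathbb Z$, it contains $0$, and $A\cup(-A)$ is the whole circle.

If $\alpha/(2L)$ is rational, the multiples of $\alpha$ cycle through a finite subgroup. Otherwise they visit each arc with limiting frequency proportional to its length (Weyl, 1916). Let $\nu$ be the uniform probability measure on the subgroup or the circle, respectively. In both cases $\nu$ is symmetric and gives positive mass to every neighborhood of $0$. As $A$ is open, the set of $k$ with $(k-2)\alpha\in A$ has lower density at least

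$$
\nu(A)=\tfrac12\big(1+\nu(A\cap(-A))\big)>\tfrac12.
$$

All but finitely many of these $k$ satisfy $a_k\ge\eta m/4$. Take $G$ to be those that do. ∎

By Markov's inequality, for all sufficiently large $d$ and $N$, an iterate chosen uniformly from the first $N$ has test error at most $d^{-1/2}$ with probability greater than $\frac12$. This holds for every fixed budget and learning rate.

## B Sampled gradients give the same proportion of positive iterates

Fix a coordinate and drop its index. Drawing a fresh sample at each step replaces (3) by

$$
\theta^{k+1}=\theta^k+\eta\big(z_k-\epsilon\operatorname{sign}(\theta^k)\big), \tag{6}
$$

where the $z_k\sim\mathcal N(\mu,\sigma^2)$ are independent of each other and of $\theta^1$.

**Proposition 3.** *The limit (4) also holds almost surely for (6).*

*Proof.* Each iterate has a density, so almost surely none is zero. Put $W_k=\eta\sum_{i<k}(z_i-\mu)$. By the strong law of large numbers, $M_N:=\max_{k\le N}|W_k|=o(N)$ almost surely. The sequence $v^k=\theta^k-W_k$ satisfies

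$$
v^{k+1}=v^k+\eta\big(\mu-\epsilon\operatorname{sign}(\theta^k)\big). \tag{7}
$$

If $\epsilon<\mu$, then $v^k$ grows at least linearly, so $\theta^k\to\infty$.

Let $\epsilon\ge\mu$. Each step in (7) has length at most $2\eta\epsilon$. If $k\le N$ and $|v^k|>M_N$, then $v^k$ and $\theta^k$ have the same sign, so the step from $v^k$ does not point away from zero. By induction,

$$
|v^{N+1}|\le\max\{|\theta^1|,\,M_N+2\eta\epsilon\}=o(N).
$$

Summing (7) gives $\mu-\epsilon(2p_N-1)=(v^{N+1}-v^1)/(\eta N)\to0$. ∎
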